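# Link Concentration in Supply Chain Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing retailers that buy from unreliable suppliers need not diversify. Amelkin and Vohra showed this in a two-tier network formation game with identical retailers, i.i.d. Bernoulli production, linear market-clearing prices, and no congestion. If the linking cost is positive, but low enough for sourcing from separate suppliers to be profitable, then the non-empty pure Nash equilibria are exactly the *cones*. In a cone, every retailer has one link, and all links lead to the same supplier.

We give a short, self-contained proof of this theorem. For uniqueness, two retailers each consider copying a random link of the other. The sum of their two equilibrium conditions excludes every non-empty network that is not a cone. For existence, a pointwise bound shows that no network pays a linked retailer more than a cone does.

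*Key words:* supply chain network, strategic network formation, yield uncertainty, pure strategy Nash equilibrium

## 1. Introduction

A retailer whose supplier may fail has an obvious remedy, which is to buy from several. Competition changes this calculation. When prices clear the market, a retailer cares both about what it receives and about what its rivals receive at the same time. It may then prefer to share their risk.

Amelkin and Vohra (2019a) make this precise in a game where retailers choose costly links to suppliers. Their main result (Theorem 3 there) concerns the two-tier game without congestion, with a positive and suitably bounded linking cost. It says that the only non-empty pure equilibrium, up to the choice of supplier, has all retailers buying from one and the same supplier.

A proof has to exclude three things: retailers with several links, retailers with different suppliers, and retailers that stay out while others trade. We exclude all three with one deviation. The proof has two parts.

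▷ *Uniqueness is one inequality.* Let a retailer replace its links by a random link of a rival. Profit is convex in the retailer's own delivery, so this is at least as good as copying all of the rival's links, and it saves the cost of all but one of them. The gains of two retailers from copying each other in this way add up to at least a squared distance plus the saved costs. At an equilibrium, these terms must vanish.

▷ *Existence is one pointwise bound.* No retailer receives more than it orders. This caps the payoff of any linked retailer, and a cone attains the cap.

Sec. 2 compares the argument with earlier work, and Sec. 3 fixes notation. Sec. 4 states the model and gives the complete proof. We do not treat the multi-tier and congestion variants that Amelkin and Vohra also study.

## 2. Prior Work

The game and the theorem are due to Amelkin and Vohra (2019a), who build on the production and pricing model of Bimpikis et al. (2019). They also computed the payoff in a cone and observed that retailers benefit from supply variance. Theirs is the only earlier proof that we know of.

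That proof computes the second moments of all deliveries and expresses payoffs through a weighted measure of neighborhood overlap. A double-counting lemma then shows that a retailer with several links gains by dropping the one least used by its rivals. Retailers without links are treated separately, in a step to which we return in Sec. 4.3. Table 1 compares the two proofs.

| Step | Amelkin and Vohra (2019a) | Present proof |
|---|---|---|
| Expected payoff | Second moments and overlap weights | Average over retailer failures only |
| Cost assumption | Solved for explicit parameter bounds | Compared with the payoff cap |
| Cones are equilibria | Monotonicity in overlap and degree | The payoff cap |
| No multi-sourcing | Double counting and link deletion | Inequality (5) |
| Common supplier | Monotonicity in overlap | Inequality (5) |
| No unlinked retailers | Entry argument | Inequality (5) |

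*Table 1. Ingredients of the two proofs.*

The tools we use are classical. Adding the constraints that stop two agents from mimicking each other is the usual way to prove monotonicity in mechanism design (see Myerson 1981). That convex profits make randomness attractive goes back at least to Oi (1961). Once every retailer has a single link, the game is one of group formation with positive externalities, in the spirit of Konishi et al. (1997). Our random link is also related to Amelkin and Vohra's comparison of a retailer's worst link with its average link. What we add is to draw the link from a *rival's* neighborhood, which merges the separate cases.

Concentration of risk arises in other models too. Amelkin and Vohra (2019b) find too little diversification when suppliers post prices, and Dubey et al. (2024) derive the pooling of shipments from a correlation inequality. We use no result from any of these papers. Our only outside tool is Jensen's inequality for a finite average.

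## 3. Preliminaries and Notation

**Network:** There are $n\ge 2$ retailers, indexed by $i$ and $k$, and $m\ge 2$ suppliers, indexed by $j$. A *network* assigns to each retailer $i$ a set $N_i$ of suppliers, of size $d_i$. Retailer $i$ is *active* if $d_i\ge1$. A network is *empty* if no retailer is active. It is a *cone* if $N_1=\dots=N_n=\{j\}$ for some $j$.

**Demands:** Every retailer faces demand $D>0$, and $\Delta=nD$.

**Production:** The success indicators $\omega_i$ of the retailers and $\xi_j$ of the suppliers are mutually independent Bernoulli variables with mean $\lambda\in(0,1)$. We write $\xi=(\xi_1,\dots,\xi_m)$.

Finally, $x_+=\max\{x,0\}$.

## 4. Network Formation Without Congestion

### 4.1. Model

An active retailer splits an order of $D$ units equally among its suppliers, and each supplier delivers if its production succeeds. Retailer $i$ therefore receives

$$
R_i=\frac{D}{d_i}\sum_{j\in N_i}\xi_j, \tag{1}
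$$

with $R_i=0$ if $i$ is inactive. Note that $0\le R_i\le D$, and that $R_i$ does not depend on the links of other retailers. Let $S=\sum_k R_k$.

Retailer $i$ buys $R_i$ units at price $\Delta-S$. It sells $\omega_iR_i$ units at price $\Delta-\sum_k\omega_kR_k$, and it pays $c>0$ per link. Its payoff is

$$
\pi_i=\omega_iR_i\Big(\Delta-\sum_k\omega_kR_k\Big)-R_i(\Delta-S)-c\,d_i. \tag{2}
$$

**Definition 1 (Game and Equilibrium).** The retailers choose the sets $N_i$ simultaneously, and retailer $i$ obtains $u_i=\mathbb E[\pi_i]$. A network is a *(pure strategy Nash) equilibrium* if no retailer $i$ can strictly increase $u_i$ by changing $N_i$ alone.

### 4.2. Analysis

#### 4.2.1. Expected Payoffs

We average over the retailers' failures and leave the deliveries random.

**Proposition 1 (Expected Payoff).** *In every network and for every retailer $i$,*

$$
u_i=\mathbb E[f(R_i,\,S-R_i)]-c\,d_i,
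\qquad\text{where}\quad
f(x,y)=(1-\lambda)\,x\,\big(x+(1+\lambda)y-\Delta\big). \tag{3}
$$

*Proof of Proposition 1:* Condition on $\xi$, and put $x=R_i$ and $y=S-R_i$. We have $\mathbb E[\omega_i]=\mathbb E[\omega_i^2]=\lambda$, and $\mathbb E[\omega_i\omega_k]=\lambda^2$ for $k\ne i$. So the expected revenue in (2) is $\lambda x(\Delta-x-\lambda y)$. Subtracting the purchase cost $x(\Delta-x-y)$ leaves $f(x,y)$. ∎

The function $f$ is convex in $x$. It is affine in $y$, with slope $(1-\lambda^2)x$.

#### 4.2.2. Bounding Costs

Define
$$c^*=\lambda^2(1-\lambda)(n-1)D^2.$$

**Proposition 2 (Payoff Cap).** *In every network, every active retailer has $u_i\le c^*-c$. Equality holds in a cone.*

*Proof of Proposition 2:* All deliveries lie in $[0,D]$, so

$$
f(R_i,S-R_i)\le(1-\lambda)R_i\big(D+(1+\lambda)(n-1)D-nD\big)=\lambda(1-\lambda)(n-1)D\,R_i .
$$

Take expectations, and use $\mathbb E[R_i]=\lambda D$ and $d_i\ge1$. In a cone, $d_i=1$, and the deliveries are either all $0$ or all $D$. Hence equality holds throughout. ∎

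Amelkin and Vohra impose the following condition on $n$, $D$, $\lambda$ and $c$.

**Assumption 1 (Separate Sourcing Is Profitable).** *In a chain with at least $n$ suppliers, retailers that have one link each, to pairwise distinct suppliers, have positive expected payoffs.*

By Proposition 2, these positive payoffs are at most $c^*-c$. Since $c^*$ does not depend on $m$, Assumption 1 implies $c<c^*$. Amelkin and Vohra also give the assumption in the explicit form $c<\lambda(1-\lambda)(\lambda^2+\lambda-1)(n-1)D^2$. That form yields $c<c^*$ as well, because $\lambda^2+\lambda-1<\lambda$.

#### 4.2.3. Nash Equilibria Characterization

**Theorem 1 (Non-empty Equilibria).** *In the game of Definition 1, with $\lambda\in(0,1)$ and $c>0$:*

1. *a cone is an equilibrium if and only if $c\le c^*$;*
2. *every non-empty equilibrium is a cone.*

*In particular, under Assumption 1, the non-empty equilibria are exactly the cones.*

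The last sentence is Theorem 3 of Amelkin and Vohra (2019a).

*Proof of Theorem 1:*

*1) Existence.* By Proposition 2, a retailer in a cone earns $c^*-c$, and no non-empty set of links earns more. The empty set earns $0$. So a cone is an equilibrium exactly when $c\le c^*$.

*2) Uniqueness.* Fix an equilibrium and two retailers $i\ne k$. Let $i$ replace its links by a single link to a supplier drawn uniformly from $N_k$, independently of production. If $N_k$ is empty, let $i$ keep no links. By (1), the new delivery $X$ of retailer $i$ satisfies $\mathbb E[X\mid\xi]=R_k$. The other retailers still receive $S-R_i$ in total.

No pure deviation is profitable, so neither is this average of pure deviations. Hence

$$
\begin{aligned}
u_i&\ \ge\ \mathbb E[f(X,\,S-R_i)]-c\min\{d_k,1\}\\
&\ \ge\ \mathbb E[f(R_k,\,S-R_i)]-c\min\{d_k,1\}\\
&\ =\ u_k+(1-\lambda^2)\,\mathbb E[R_k(R_k-R_i)]+c\,(d_k-1)_+ .
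\end{aligned}\tag{4}
$$

The second line is Jensen's inequality, applied for each fixed $\xi$. The third follows from $u_k=\mathbb E[f(R_k,S-R_k)]-c\,d_k$ and the slope of $f$ in $y$.

Add (4) to the same inequality with $i$ and $k$ exchanged. The payoffs cancel, leaving

$$
0\ \ge\ (1-\lambda^2)\,\mathbb E\big[(R_i-R_k)^2\big]+c\,(d_i-1)_+ +c\,(d_k-1)_+ . \tag{5}
$$

Each term on the right is non-negative, so each is zero. Thus $d_i,d_k\le1$, and $R_i=R_k$ almost surely. With at most one link, the possible deliveries are $0,D\xi_1,\dots,D\xi_m$, and no two of these are almost surely equal. Therefore $N_i=N_k$.

Since $i$ and $k$ were arbitrary, all retailers choose the same set, of size at most one. The network is empty or a cone. ∎

### 4.3. Discussion

#### 4.3.1. Inactive Retailers

The original proof dismisses networks with some inactive retailers by arguing that, under Assumption 1, such a retailer could profitably enter through a supplier of its own. That step needs more care. By (3), an entrant with its own supplier and $a$ active rivals earns

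$$
\lambda(1-\lambda)D^2\big(\lambda(1+\lambda)a-(n-1)\big)-c .
$$

Assumption 1 makes this positive for $a=n-1$, but it is negative whenever $a\le(n-1)/2$.

Inequality (5) covers these networks without any upper bound on $c$. If $i$ is inactive and $k$ is active, the two deviations behind (5) are entry by $i$ and exit by $k$. Their gains have a positive sum, so at least one of them is profitable.

#### 4.3.2. Correlated and Heterogeneous Suppliers

Proposition 1 holds conditionally on $\xi$, and the uniqueness argument uses the distribution of $\xi$ only to tell deliveries apart. So part 2 of Theorem 1 holds, with the same proof, for any random yield vector $\xi\in[0,1]^m$ that satisfies two conditions:

- $\xi$ is independent of the retailers' indicators, which remain i.i.d. Bernoulli with mean $\lambda\in(0,1)$;
- no two of $0,\xi_1,\dots,\xi_m$ are almost surely equal.

Supplier yields may thus be fractional, correlated and differently distributed. This remark concerns part 2 only, since the threshold $c^*$ in part 1 depends on the yield distribution.

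## 5. Conclusion

In the two-tier game without congestion and with costly links, link concentration follows from two properties of expected profit. It is convex in a retailer's own delivery, and it contains a positive multiple of the product of that delivery with each rival's. Copying a random link of a rival exploits both properties, and reduces uniqueness to inequality (5). Existence follows because a cone gives each retailer the largest payoff that an active retailer can have.
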